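# A primal-dual algorithm for strongly monotone variational inequalities over standard-form polyhedra, with a rate independent of the right-hand side

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Marcotte proved that Khobotov's algorithm converges linearly for strongly monotone Lipschitz mappings, provided one can project exactly onto the feasible set. We first determine the exact one-step contraction factor in this theorem. Our main result then removes the projections when the feasible set is $\{Bx=b,\ x\ge0\}$ and the mapping is $l$-strongly monotone and $L$-Lipschitz on the nonnegative orthant. Let $\kappa=L/l$ and $\Gamma=\chi\|B\|$, where $\chi$ is a Hoffman constant of $B$ alone. Given these constants, our algorithm reduces an explicit initial error bound by a factor $\varepsilon\le 1/2$ with $O(\kappa\log\frac1\varepsilon)$ evaluations of the mapping and

$$O\Big(\kappa\Gamma\log\frac1\varepsilon+\Gamma\log(2\kappa\Gamma)\,\log\frac1\varepsilon\,\log\frac{\kappa\Gamma}\varepsilon\Big)$$

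products with $B$ and $B^\top$. The work counted by the second term ends after finitely many iterations. The implied constants are absolute, and no rank, Slater or strict complementarity condition is needed.

Key words: variational inequalities, linear convergence, primal-dual methods, networks.

## 1. Khobotov's algorithm.

Throughout, $\Phi\subset R^n$ is nonempty, closed and convex, norms are Euclidean, and the mapping $F$ satisfies

$$\langle F(x)-F(y),x-y\rangle\ge l\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\|x-y\| \tag{1}$$

on $\Phi$, with $l>0$. We put $\kappa=L/l$. The problem $VIP(\Phi,F)$ asks for the unique $x^*\in\Phi$ such that $\langle F(x^*),y-x^*\rangle\ge0$ for all $y\in\Phi$. Khobotov's version [10] of the extragradient method computes

$$\bar x^k=\mathrm{Proj}_\Phi(x^k-\alpha_kF(x^k)),\qquad x^{k+1}=\mathrm{Proj}_\Phi(x^k-\alpha_kF(\bar x^k)), \tag{2}$$

where, for a fixed $\beta\in(0,1)$, the step $\alpha_k>0$ must pass the test

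$$\alpha_k\|F(x^k)-F(\bar x^k)\|\le\beta\|x^k-\bar x^k\|. \tag{3}$$

Marcotte [15] showed that this *primal algorithm* converges linearly. The sharp form of his estimate is as follows.

**Theorem 1.** *Under (1), every step (2) from $x^k\in\Phi$ that passes (3) satisfies*

$$\|x^{k+1}-x^*\|\le\rho\,\|x^k-x^*\|,\qquad \rho=1-\frac{\alpha_kl(1-\beta)}{1-\beta+\alpha_kl}.$$

*Whenever $\alpha_kl\le\beta$, equality holds for some one-dimensional problem with $L=\beta/\alpha_k$ and $x^k\ne x^*$.*

**Proof.** Write $x,\bar x,x^+,\alpha$ for $x^k,\bar x^k,x^{k+1},\alpha_k$. Put $a=\alpha l$, $r=\|x-x^*\|$, $r_+=\|x^+-x^*\|$, $e=\|\bar x-x^*\|$ and $d=\|x-\bar x\|$. The two projections and (3) give

$$\begin{aligned}
2\alpha\langle F(\bar x),x^+-x^*\rangle&\le r^2-r_+^2-\|x-x^+\|^2,\\
2\alpha\langle F(x),\bar x-x^+\rangle&\le\|x-x^+\|^2-\|\bar x-x^+\|^2-d^2,\\
2\alpha\langle F(\bar x)-F(x),\bar x-x^+\rangle&\le\beta^2d^2+\|\bar x-x^+\|^2.
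\end{aligned}$$

The left sides add up to $2\alpha\langle F(\bar x),\bar x-x^*\rangle\ge2ae^2$. Also $\|x^+-\bar x\|\le\beta d$, because the projection is nonexpansive. Hence

$$r^2-r_+^2\ge2ae^2+(1-\beta^2)d^2,\qquad r\le e+d,\qquad r_+\le e+\beta d.$$

If $e=0$, then $r_+\le\beta r\le\rho r$. Otherwise set $t=d/e$ and $\psi(t)=2a+(1-\beta^2)t^2$. Then

$$\frac{r_+^2}{r^2}\le\min\Big\{1-\frac{\psi(t)}{(1+t)^2},\ \Big(1+\frac{\psi(t)}{(1+\beta t)^2}\Big)^{-1}\Big\}.$$

The first expression increases for $t\le2a/(1-\beta^2)$, and the second decreases for $t\ge2a\beta/(1-\beta^2)$. The number $t_0=a/(1-\beta)$ lies between these thresholds, and $\psi(t_0)=(1+t_0)^2-(1+\beta t_0)^2$. At $t_0$ both expressions therefore equal $(1+\beta t_0)^2/(1+t_0)^2=\rho^2$, which proves the bound.

For equality take $\Phi=R$, $F(x)=lx+(L-l)\max\{0,x-1\}$ and $x=1+t_0$. Then $x^*=0$, $\bar x=1$ and $x^+=1+\beta t_0$. □

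**Remark.** For constant steps below $1/L$, the best one-step factor is thus $1-(1+\sqrt\kappa)^{-2}$, reached at $\alpha=1/(L+\sqrt{lL})$. For squared distances the factor usually quoted is $1-1/(4\kappa)$ (see [21]). The argument of Alves, Monteiro and Svaiter [1] gives $1-(\frac1{2a}+\frac1{1-\beta^2})^{-1}$, which is close to $\rho^2$ but strictly larger.

The more serious restriction in Marcotte's theorem is its need for exact projections. To avoid them when $\Phi=\{Bx=b,\ x\ge0\}$, he applies (2) to the mapping

$$(x,\lambda)\mapsto\big(F(x)-B^\top\lambda,\ Bx-b\big)\quad\text{on}\quad\Psi=R^n_+\times R^m. \tag{4}$$

This mapping is never strongly monotone, so his theorem does not apply to it. He reports that the multipliers converge slowly and that the scaling of $B$ and $b$ matters greatly, and he leaves the choice of scaling open.

Later work obtains linear rates from error bounds (Tseng [19]; Applegate et al. [2] for linear programs), with constants that depend on $b$ and on the costs. For minimization problems, rates in which the constraints enter only through their matrix are known in three situations: without inequality constraints [18], with linearly independent constraints [16], and after an identification phase whose length depends on the data [14].

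Our main result, Theorem 3, gives a global bound that involves only $\kappa$ and a condition number of $B$. Section 5 shows that no fixed scaling of (4), with the usual steps, achieves such a bound.

## 2. Approximate projections.

From now on $\Phi=\{Bx=b,\ x\ge0\}\neq\emptyset$, where $B$ is a nonzero $m\times n$ matrix of any rank. Let $\chi$ be the least number such that

$$\|p\|\le\chi\|Bp\|\quad\text{whenever the columns of $B$ on the support of $p$ are linearly independent,}$$

and let $\Gamma=\chi\|B\|\ge1$. Upper bounds on $\chi$ and $\|B\|$ may be used in their place everywhere.

A *product* means one multiplication by $B$ or $B^\top$, together with $O(m+n)$ arithmetic operations and comparisons. All constants in $O(\cdot)$ are absolute. We write $[0,w]$ for the set of vectors $p$ such that each $p_i$ lies between $0$ and $w_i$, and $w_+$ for the positive part of $w$.

We need two known tools, both proved in the appendix. The first is a form of Hoffman's bound [9].

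**Lemma 1.** *(a) For each $w\in R^n$ there is $p\in[0,w]$ with $Bp=Bw$ and $\|p\|\le\chi\|Bw\|$.*

*(b) Let $C$ be a product of closed intervals that meets the range of $B^\top$. For each $\lambda$ there is $\lambda'$ with $B^\top\lambda'\in C$ and $\|\lambda-\lambda'\|\le\chi\,\mathrm{dist}(B^\top\lambda,C)$.*

The second is Nesterov's accelerated method, in the form given in [11]. Let $\varphi=\varphi_1+\varphi_2$, where $\varphi_1$ is convex with an $S$-Lipschitz gradient and $\varphi_2$ is closed, proper and convex. Then $N$ *accelerated steps* from $w\in\operatorname{dom}\varphi$ give a point $w^+$ such that

$$\varphi(w^+)\le\varphi(u)+2S\|u-w\|^2/N^2\qquad\text{for every }u. \tag{5}$$

It will be important that $u$ need not be a minimizer.

Fix $c\in R^n$ and put $\pi=\mathrm{Proj}_\Phi(c)$. Let $f(x)=\frac12\|x-c\|^2$ for $x\ge0$, and $f(x)=+\infty$ otherwise. In the dual function

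$$q(\mu)=\min_x\{f(x)-\langle\mu,Bx-b\rangle\}$$

the minimum is attained at $x(\mu)=(c+B^\top\mu)_+$. We measure the error of a multiplier $\mu$ by $E(\mu,c)=\sqrt{2(f(\pi)-q(\mu))}$. This quantity satisfies

$$\|x(\mu)-\pi\|\le E(\mu,c),\qquad E(0,c)\le\mathrm{dist}(c,\Phi),\qquad E(\mu,c')\le E(\mu,c)+\|c'-c\|. \tag{6}$$

The first inequality follows from strong convexity of the Lagrangian, and the second from $q(0)\ge0$. For the third, write

$$\tfrac12E(\mu,c)^2=\Big[\tfrac12\|(c+B^\top\mu)_+\|^2-\langle\mu,b\rangle\Big]-\max_{u\in\Phi}\Big\{\langle c,u\rangle-\tfrac12\|u\|^2\Big\}.$$

As a function of $c$, the bracket has the 1-Lipschitz gradient $x(\mu)$, while the maximum is convex with subgradient $\pi$. So

$$\tfrac12E(\mu,c')^2\le\tfrac12E(\mu,c)^2+\langle x(\mu)-\pi,c'-c\rangle+\tfrac12\|c'-c\|^2,$$

and the first inequality completes the argument.

The next procedure halves a given bound on $E$. It runs through a whole range of scalings, first on the primal side and then on the dual side, using the functions

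$$P_\tau(x)=f(x)-\langle\mu,Bx-b\rangle+\frac\tau2\|Bx-b\|^2,$$

$$Q_\tau(\lambda)=\max_x\Big\{\langle\lambda,Bx-b\rangle-f(x)-\frac1{2\tau}\|x-\hat x\|^2\Big\}.$$

For $P_\tau$ we take $\varphi_2=f$, and for $Q_\tau$ we take $\varphi_2=0$. The gradient of $Q_\tau$ is $Bx-b$ with $x=(\tau(c+B^\top\lambda)+\hat x)_+/(1+\tau)$. In both cases we may take $S=\tau\|B\|^2$, and an accelerated step costs $O(1)$ products.

**Sweep** (input: $c$, $\mu$, and positive numbers $\delta$, $D$)

1. Let $\eta=1/64$ and $N=\lceil32\Gamma\rceil$. Let $M$ be the least power of two with $M\ge4+128D^2/\delta^2$.
2. Set $\tau=\eta/\|B\|^2$ and $x=x(\mu)$. While $\tau<256\chi^2M$, double $\tau$ and then update $x$ by $N$ accelerated steps on $P_\tau$. Call the final point $\hat x$.
3. Set $\tau=1/M$ and $\lambda=0$. While $\tau<4$, double $\tau$ and then update $\lambda$ by $N$ accelerated steps on $Q_\tau$.
4. Return $\mu^+=\lambda$. □

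**Theorem 2.** *If $E(\mu,c)\le\delta$ and $\mathrm{dist}(c,\Phi)\le D$, then $E(\mu^+,c)\le\delta/2$. The sweep takes $O(\Gamma\log(\Gamma(2+D/\delta)))$ products.*

When $\tau$ doubles, the new minimizer may be far from the current point. The proof finds instead a nearby point that is as good for the new problem as the current point was for the old one. It relies on the following fact: if $h$ is a sum of convex functions of single coordinates, then

$$h(w+p)+h(w'-p)\le h(w)+h(w')\qquad\text{for all }p\in[0,w'-w]. \tag{7}$$

This is convexity in each coordinate. Its use together with Lemma 1(a) comes from the proximity theorems of Cook et al. [5] and of Hochbaum and Shanthikumar [8].

**Lemma 2.** *Let $h$ be proper and convex, let $A$ be an affine map, and let $\tau>0$. Suppose that $H_\tau(w)=h(w)+\frac\tau2\|Aw\|^2$ has a finite infimum $H_\tau^*$, and that $w'$ minimizes $H_{2\tau}$. Let $w\in\operatorname{dom}h$ and $u$ satisfy*

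$$Au=Aw',\qquad h(u)+h(w+w'-u)\le h(w)+h(w').$$

*Then, for $0\le\eta\le1$,*

$$H_{2\tau}(u)-H^*_{2\tau}+\frac{\eta\tau}4\|Aw'-Aw\|^2\le H_\tau(w)-H_\tau^*+\eta(H_{2\tau}^*-H_\tau^*).$$

**Proof.** Put $u'=w+w'-u$ and $a=H_\tau(u')-H_\tau^*\ge0$. Since $Au'=Aw$,

$$H_{2\tau}(u)-H_{2\tau}^*=h(u)-h(w')\le h(w)-h(u')=H_\tau(w)-H_\tau^*-a.$$

Evaluating $H_\tau$ at the midpoint of $u'$ and $w'$ gives

$$\frac\tau4\|Aw'-Aw\|^2\le H_\tau(u')+H_\tau(w')-2H_\tau^*\le a+H_{2\tau}^*-H_\tau^*.$$

Add $\eta$ times the second inequality to the first. □

**Proof of Theorem 2.** The two loops make $O(\log(\Gamma M))$ passes, which gives the count. Put $\gamma=\delta^2/2$, and denote minimum values by a star. The choice of $N$ ensures that

$$2(2\tau\|B\|^2)\chi^2/N^2\le\eta\tau/4. \tag{8}$$

*The primal loop.* For every $\tau$ we have $f(\pi)-\gamma\le q(\mu)\le P_\tau^*\le f(\pi)$. At the start, by (6),

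$$P_\tau(x)-P_\tau^*\le\frac\tau2\|Bx(\mu)-b\|^2\le\eta\gamma.$$

Consider the pass from $\tau$ to $2\tau$, which takes $x$ to $x^+$, and let $x'$ minimize $P_{2\tau}$. Lemma 1(a) gives $p\in[0,x'-x]$ with $Bp=B(x'-x)$ and $\|p\|\le\chi\|B(x'-x)\|$. By (7), Lemma 2 applies with $h=P_0$, $Ax=Bx-b$ and $u=x+p$. Using (5) at this $u$, and then (8), we get

$$P_{2\tau}(x^+)-P_{2\tau}^*\le P_\tau(x)-P_\tau^*+\eta(P_{2\tau}^*-P_\tau^*).$$

The increments telescope. Hence $P_\tau(\hat x)-P_\tau^*\le2\eta\gamma$ for the final $\tau$, and

$$\frac\tau2\|B\hat x-b\|^2=P_\tau(\hat x)-P_0(\hat x)\le f(\pi)+2\eta\gamma-q(\mu)\le2\gamma.$$

Now apply Lemma 1(a) to $\pi-\hat x$. It yields a point $\tilde x=\hat x+p\in\Phi$ with $\|p\|^2\le4\chi^2\gamma/\tau$. By (7), and since $B(\pi-p)=B\hat x$,

$$f(\tilde x)-f(\pi)\le f(\hat x)-f(\pi-p)=P_\tau(\hat x)-P_\tau(\pi-p)\le2\eta\gamma.$$

We also have $\|\tilde x-\pi\|^2\le2(f(\tilde x)-f(\pi))$ and $\tau\ge256\chi^2M$. Therefore

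$$f(\tilde x)\le f(\pi)+2\eta\gamma,\qquad M\|\tilde x-\hat x\|^2\le\eta\gamma,\qquad\|\hat x-\pi\|^2\le9\eta\gamma. \tag{9}$$

*The dual loop.* By quadratic programming duality, $Q_\tau$ attains its minimum, and

$$-Q_\tau^*=\min_{x\in\Phi}\Big\{f(x)+\frac1{2\tau}\|x-\hat x\|^2\Big\}.$$

So (9) gives

$$f(\pi)\le-Q_\tau^*\le f(\pi)+3\eta\gamma\qquad\text{for }\tau\ge1/M. \tag{10}$$

To bound the initial error, let $\psi(x)=\frac12\|x-c\|^2+\frac M2\|x-\hat x\|^2$ on $R^n$. By (9), $\|\tilde x-c\|^2\le D^2+4\eta\gamma$. Thus

$$Q_{1/M}(0)-Q_{1/M}^*\le\psi(\tilde x)-\min_{R^n}\psi=\frac{\|\nabla\psi(\tilde x)\|^2}{2(1+M)}\le\frac{\|\tilde x-c\|^2}M+M\|\tilde x-\hat x\|^2\le3\eta\gamma.$$

For $w=(s,\lambda)\in R^n\times R^m$, put

$$Aw=B^\top\lambda-s,\qquad h(w)=\tfrac12\|(c+s)_+\|^2-\tfrac12\|c\|^2+\langle Aw,\hat x\rangle-\langle\lambda,b\rangle.$$

The first two terms of $h$ form the conjugate of $f$ at $s$. The formula for the conjugate of a sum therefore gives $Q_\tau(\lambda)=\min_sH_\tau(s,\lambda)$, in the notation of Lemma 2.

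Consider the pass from $\tau$ to $2\tau$, which takes $\lambda$ to $\lambda^+$. Choose $w=(s,\lambda)$ with $H_\tau(w)=Q_\tau(\lambda)$, let $w'=(s',\lambda')$ minimize $H_{2\tau}$, and put $r=Aw'-Aw$. The box $C=r+[0,s'-s]$ contains both $r$ and $B^\top(\lambda'-\lambda)$. Lemma 1(b), applied at the origin, gives a vector $d$ such that

$$\|d\|\le\chi\|r\|,\qquad p:=B^\top d-r\in[0,s'-s].$$

The point $u=(s+p,\lambda+d)$ satisfies $Au=Aw'$. It satisfies the other hypothesis of Lemma 2 by (7), because $h$ is a separable convex function of $s$ plus a linear function of $\lambda$. We apply (5) at $\lambda+d$, and use (8) and $Q_{2\tau}(\lambda+d)\le H_{2\tau}(u)$, to obtain

$$Q_{2\tau}(\lambda^+)-Q_{2\tau}^*\le Q_\tau(\lambda)-Q_\tau^*+\eta(Q_{2\tau}^*-Q_\tau^*).$$

Summing and using (10) gives $Q_4(\mu^+)-Q_4^*\le3\eta\gamma+3\eta^2\gamma\le4\eta\gamma$.

*The new error.* Let $\gamma^+=f(\pi)-q(\mu^+)$. By (10) and the definition of $Q_4$,

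$$f(\pi)-4\eta\gamma\le-Q_4(\mu^+)\le q(\mu^+)+\tfrac18\|x(\mu^+)-\hat x\|^2.$$

By (6) and (9), the last term is at most $\frac14(2\gamma^++9\eta\gamma)$. Hence $\gamma^+\le\frac{25}2\eta\gamma\le\gamma/4$. □

**Remark.** Start from $\mu=0$ and $\delta=D$, and let $\varepsilon\le1/2$. Repeated sweeps then find $\mathrm{Proj}_\Phi(c)$ within $\varepsilon D$ in $O(\Gamma\log\frac1\varepsilon\log\frac\Gamma\varepsilon)$ products.

The same count solves the linear program $\min_{x\in\Phi}\langle g,x\rangle$, with $g\ne0$, when it has a solution $x^\circ$ of norm at most a known $R$. For $c=-Rg/(\varepsilon\|g\|)$, the inequality $f(\pi)\le f(x^\circ)$ gives $\langle g,\pi-x^\circ\rangle\le\varepsilon R\|g\|/2$. Take $D=2R/\varepsilon$ and approximate $\pi$ within $\varepsilon R/2$. The result is a point $x\ge0$ with $\mathrm{dist}(x,\Phi)\le\varepsilon R$ and $\langle g,x-x^\circ\rangle\le\varepsilon R\|g\|$.

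## 3. A primal-dual algorithm.

Primal-dual iterates do not satisfy $Bx=b$, so we now assume that (1) holds on all of $R^n_+$. Let $\mathcal N(x)$ be the normal cone of $R^n_+$ at $x$. For $x\ge0$ define the computable residual

$$\nu(x,\lambda)=\nu_d(x,\lambda)+L\chi\|Bx-b\|,\qquad\nu_d(x,\lambda)=\mathrm{dist}\big(0,\ F(x)-B^\top\lambda+\mathcal N(x)\big).$$

Since $\Phi$ is polyhedral, there are multipliers $\lambda^*$ with $\nu(x^*,\lambda^*)=0$. Let $\xi$ be the smallest positive coordinate of $x^*$, with $\xi=\infty$ if $x^*=0$. This number appears only in the analysis. Part (a) of the next lemma is an explicit version of a known stability property; compare Yen [20].

**Lemma 3.** *Let $x\ge0$ and $\nu=\nu(x,\lambda)$.*

*(a) $l\|x-x^*\|\le\nu$.*

*(b) If $\nu<l\xi$, then some multiplier $\lambda^*$ satisfies $\|\lambda-\lambda^*\|\le2\kappa\chi\nu$.*

**Proof.** Let $e$ be the shortest vector of $F(x)-B^\top\lambda+\mathcal N(x)$. By Lemma 1(a) we can write $x-x^*=p+z$, where $p,z\in[0,x-x^*]$, $Bz=0$ and $\|p\|\le\chi\|Bx-b\|$. From $x^*+z\in\Phi$ we get $\langle F(x^*),z\rangle\ge0$. From $x-z\ge0$ we get $\langle F(x),z\rangle\le\langle e,z\rangle$. Hence

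$$l\|x-x^*\|^2\le\langle F(x)-F(x^*),p\rangle+\langle e,z\rangle\le\nu\|x-x^*\|,$$

which is (a).

If $\nu<l\xi$, then $x_i>0$ wherever $x_i^*>0$, so $\mathcal N(x)\subset\mathcal N(x^*)$. The distance from $B^\top\lambda$ to $C=F(x^*)+\mathcal N(x^*)$ is then at most $\|e\|+L\|x-x^*\|\le2\kappa\nu$. The multipliers are exactly the vectors $\lambda^*$ with $B^\top\lambda^*\in C$, so Lemma 1(b) gives (b). □

The basic iteration is an extragradient step with an anchor. Such steps are due to Yoon and Ryu [22]. We use the form of Lee and Kim [13], extended to constraints in [3]. A proof of the statement we need is in the appendix.

**Lemma 4.** *Let $T$ be a monotone set-valued mapping with $0\in T(\zeta)$. Let $z_0$ be any point, $v_0=0$ and $\alpha>0$. For $j\ge0$ put*

$$w_j=\frac{z_0+jz_j}{j+1},\qquad\bar w_j=w_j-\frac j{j+1}\alpha v_j,$$

*and suppose that*

$$v_{j+1}\in T(z_{j+1}),\qquad\|\alpha v_{j+1}+z_{j+1}-w_j\|\le\|z_{j+1}-\bar w_j\|. \tag{11}$$

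*Then $\|v_j\|\le2\|z_0-\zeta\|/(j\alpha)$ for $j\ge1$.*

Let $\mathcal N_\Psi$ denote the normal cone of $\Psi$. If $T=H+\mathcal N_\Psi$ with $H$ affine, monotone and $(1/\alpha)$-Lipschitz, then (11) holds for the explicit step

$$z_{j+1}=\mathrm{Proj}_\Psi(w_j-\alpha H(\bar w_j)),\qquad v_{j+1}=H(z_{j+1})-H(\bar w_j)+(w_j-z_{j+1})/\alpha. \tag{12}$$

Projection onto $\Psi$ only takes positive parts.

A *cycle* from a pair $(\hat x,\hat\lambda)$ with $\hat x\ge0$ is an inexact step of the method of multipliers [17]. Put $\omega=16L\chi$ and write the multiplier as $\hat\lambda+\omega y$. On $\Psi$ consider $G=G_1+G_2$, where

$$G_1(x,y)=(F(x),\ ly),\qquad G_2(x,y)=\big(-B^\top(\hat\lambda+\omega y),\ \omega(Bx-b)\big).$$

The mapping $G_1$ satisfies (1). The mapping $G_2$ is affine, and its linear part is skew-symmetric with norm at most $16L\Gamma$. To save evaluations of $F$, we freeze $G_1$ during an inner loop, as in the sliding method of Lan and Ouyang [12].

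**Cycle**

1. Set $z_0=(\hat x,0)$, $v_0=0$, $\alpha=1/(2L)$ and $J=\lceil48\kappa\rceil$.
2. For $j=0,\dots,J-1$, with $w_j$ and $\bar w_j$ as in Lemma 4:
   - Put $g_j=G_1(\mathrm{Proj}_\Psi\bar w_j)$ and $H_j(z)=\alpha(g_j+G_2(z))+z-w_j$.
   - Make a separate run of $\lceil54\Gamma\rceil$ steps (12) for $H_j$, with starting point $\bar w_j$ and stepsize $1/(9\Gamma)$. Call its last pair $(z_{j+1},u_j)$.
   - Put $v_{j+1}=G_1(z_{j+1})-g_j+(u_j+w_j-z_{j+1})/\alpha$.
3. With $z_J=(x^+,y)$, return $(x^+,\lambda^+)=(x^+,\hat\lambda+\omega y)$. □

**Lemma 5.** *A cycle takes $O(\kappa)$ evaluations of $F$ and $O(\kappa\Gamma)$ products, and*

$$\nu(x^+,\lambda^+)\le\tfrac16\big(\nu_d(\hat x,\hat\lambda)+16L\chi\|B\hat x-b\|\big). \tag{13}$$

*If $\nu(\hat x,\hat\lambda)<l\xi$, then also $\nu(x^+,\lambda^+)\le\frac14\nu(\hat x,\hat\lambda)$.*

**Proof.** The counts are immediate. The mapping $H_j$ is 1-strongly monotone and $9\Gamma$-Lipschitz. Let $\zeta_j$ solve $VIP(\Psi,H_j)$. Since $u_j\in(H_j+\mathcal N_\Psi)(z_{j+1})$, we have $\|z_{j+1}-\zeta_j\|\le\|u_j\|$. By Lemma 4,

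$$\|u_j\|\le\tfrac13\|\bar w_j-\zeta_j\|\le\tfrac13\big(\|\bar w_j-z_{j+1}\|+\|u_j\|\big),$$

so $\|u_j\|\le\frac12\|z_{j+1}-\bar w_j\|$. By construction $v_{j+1}\in(G+\mathcal N_\Psi)(z_{j+1})$, and

$$\|\alpha v_{j+1}+z_{j+1}-w_j\|\le\alpha\|G_1(z_{j+1})-g_j\|+\|u_j\|\le\|z_{j+1}-\bar w_j\|.$$

Thus Lemma 4 applies to the outer loop as well.

Let $\zeta$ solve $VIP(\Psi,G)$ and put $d=\|z_0-\zeta\|$. Then $\|v_J\|\le ld/12$. Strong monotonicity gives $\|z_J-\zeta\|\le d/12$, whence $\|y\|\le13d/12$. The first block of $v_J$ lies in $F(x^+)-B^\top\lambda^++\mathcal N(x^+)$, and the second equals $\omega(Bx^+-b)+ly$. Therefore

$$\nu(x^+,\lambda^+)\le\frac{ld}{12}+\frac1{16}\Big(\frac{ld}{12}+\frac{13\,ld}{12}\Big)\le\frac{ld}6.$$

Strong monotonicity at $z_0$ gives $ld\le\nu_d(\hat x,\hat\lambda)+\omega\|B\hat x-b\|$, which proves (13).

Suppose now that $\nu=\nu(\hat x,\hat\lambda)<l\xi$. Take $\lambda^*$ from Lemma 3(b) and put $y^*=(\lambda^*-\hat\lambda)/\omega$, so that $\|y^*\|\le\nu/(8l)$. Since $(0,ly^*)\in(G+\mathcal N_\Psi)(x^*,y^*)$, the point $(x^*,y^*)$ is within $\|y^*\|$ of $\zeta$. Hence $d\le\|\hat x-x^*\|+2\|y^*\|\le5\nu/(4l)$, and $ld/6\le\nu/4$. □

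So a cycle succeeds if it starts near the solution. By (13) it also succeeds if the violation of $Bx=b$ is a small part of the residual. Sweeps allow us to bring about the second situation whenever necessary.

**Primal-dual algorithm**

1. Choose $x^0\ge0$ and set $\lambda^0=0$. Put
$$\varepsilon_0=\|F(x^0)\|+L\chi\|Bx^0-b\|,\qquad\varepsilon_k=2^{-k}\varepsilon_0,\qquad D=5\varepsilon_0/l.$$
If $\varepsilon_0=0$, stop: $x^0$ is the solution. Otherwise set $k=0$, $c=x^0-F(x^0)/L$, $\mu=0$ and $\delta=\varepsilon_0/L$.
2. Run a cycle from $(x^k,\lambda^k)$. If its output has residual at most $\varepsilon_{k+1}$, go to step 4.
3. (*Correction.*) Put $c^k=x^k-F(x^k)/L$. Add $\|c^k-c\|$ to $\delta$, and then set $c=c^k$. While $\delta>\varepsilon_k/(18L\Gamma)$, update $\mu$ by a sweep and halve $\delta$. Run a cycle from $((c+B^\top\mu)_+,\ L\mu)$.
4. Let $(x^{k+1},\lambda^{k+1})$ be the output of the last cycle. Increase $k$ by one and return to step 2. □

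**Theorem 3.** *Let $\Phi=\{Bx=b,\ x\ge0\}$ be nonempty, and let $F$ satisfy (1) on $R^n_+$. The primal-dual algorithm, run with the constants $l$, $L$, $\chi$ and $\|B\|$, satisfies*

$$l\|x^k-x^*\|\le\nu(x^k,\lambda^k)\le2^{-k}\varepsilon_0\qquad\text{for all }k\ge0.$$

*Let $K$ be the least integer $K\ge0$ with $\varepsilon_K<l\xi$. Put $\hat k=\min\{k,K\}$ and $\Lambda=\log_2(2\kappa\Gamma)$. The first $k$ iterations take $O(\kappa k)$ evaluations of $F$ and*

$$O\big(\kappa\Gamma k+\Gamma\Lambda\,\hat k\,(\hat k+\Lambda)\big)$$

*products.*

**Proof.** The first inequality is Lemma 3(a). We prove by induction that, on each entry to step 2,

$$\nu(x^k,\lambda^k)\le\varepsilon_k,\qquad E(\mu,c)\le\delta.$$

Write $c^j=x^j-F(x^j)/L$ for every $j$. Lemma 1(a), applied to $x^*-x^0$, gives $\mathrm{dist}(x^0,\Phi)\le\chi\|Bx^0-b\|$. So $\mathrm{dist}(c^0,\Phi)\le\varepsilon_0/L$, and both claims hold for $k=0$ by (6) and the definition of $\varepsilon_0$.

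Assume the claims up to $k$. Only the case of a correction needs an argument. For $j\le k$,

$$\|c^k-c^j\|\le2\|x^k-x^j\|\le4\varepsilon_j/l. \tag{14}$$

In particular $\mathrm{dist}(c^k,\Phi)\le D$. By (6) and Theorem 2, the inequality $E(\mu,c)\le\delta$ survives the change of $c$ and each pass of the loop in step 3.

Let $\pi=\mathrm{Proj}_\Phi(c^k)$. This point solves the variational inequality for the mapping $u\mapsto L(u-c^k)$. That mapping has both constants in (1) equal to $L$, and it agrees with $F$ at $x^k$. Lemma 3(a), applied to it, gives $L\|x^k-\pi\|\le\varepsilon_k$.

After the sweeps, the point $x'=(c^k+B^\top\mu)_+$ satisfies $\|x'-\pi\|\le\delta$ and $c^k+B^\top\mu-x'\in\mathcal N(x')$. Hence

$$\nu_d(x',L\mu)\le\|F(x')-F(x^k)+L(x^k-x')\|\le2\varepsilon_k+2L\delta,\qquad\|Bx'-b\|\le\|B\|\delta.$$

By (13),

$$\nu(x^{k+1},\lambda^{k+1})\le\tfrac16(2\varepsilon_k+18L\Gamma\delta)\le\varepsilon_{k+1}.$$

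This completes the induction.

It remains to count the work. Each iteration has at most two cycles, which accounts for the evaluations of $F$ and for the term $\kappa\Gamma k$. By Lemma 5, corrections occur only at iterations $i<K$.

Consider a correction at iteration $i$. Let $j$ be the iteration of the preceding correction, or $j=0$ if there is none. By (14), the loop starts with $\delta\le\varepsilon_j/L+4\varepsilon_j/l\le5\varepsilon_j/l$. It therefore makes at most $i-j+1+\log_2(90\kappa\Gamma)$ sweeps. Summing over the corrections with $i<\hat k$ gives $O(\Lambda\hat k)$ sweeps. In each of them $D/\delta\le90\kappa\Gamma2^i$, so by Theorem 2 each takes $O(\Gamma(\hat k+\Lambda))$ products. □

**Remark.** Using $\hat k\le k$ gives the bound in the abstract, which is uniform in $b$ and in $F$. The number of evaluations has the order that Theorem 1 gives with exact projections. Using $\hat k\le K$ shows that convergence is also linear in the number of products, with an asymptotic rate that depends only on $\kappa\Gamma$.

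## 4. An application to network equilibrium.

Let $B$ be the node-arc incidence matrix of a loopless network with $m$ nodes, $n$ arcs and largest degree $\Delta$. A product then computes either the divergence at every node or the potential difference on every arc, in $O(m+n)$ operations.

Linearly independent columns of $B$ form a forest. Let $p$ be supported on a forest. Deleting an arc $a$ splits its tree in two, and $|p_a|$ is the absolute value of the sum of the entries of $Bp$ over either part. Thus

$$|p_a|\le\tfrac12\|Bp\|_1\le\tfrac12\sqrt m\,\|Bp\|.$$

A forest has fewer than $m$ arcs, so $\chi\le m/2$. Also $\|B\|^2\le2\Delta$, since $BB^\top$ is the Laplacian of the network. Theorem 3 therefore has the following consequence.

**Corollary.** *Consider a feasible single-commodity equilibrium problem whose arc cost mapping satisfies (1) on $R^n_+$ with known $l$ and $L$. Then Theorem 3 holds with $\chi=m/2$ and $\Gamma=m\sqrt{\Delta/2}$, whatever the supplies and demands.*

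The costs need not be separable or symmetric, and the equilibrium may be degenerate.

## 5. An example.

We show that no fixed scaling gives Marcotte's primal-dual iteration a bound like that of Theorem 3. For $0<\varepsilon\le1/2$ take

$$F(x)=(x_1+1,\ x_2-1),\qquad B=(1\ \ 0),\qquad b=2\varepsilon.$$

Then $\kappa=\Gamma=1$ and $x^*=(2\varepsilon,1)$.

Multiply $B$ and $b$ by any $s>0$, which may depend on $\varepsilon$, and apply (2) to (4) from the origin. Allow any steps $\alpha_j\le\min\{1,1/s\}$. These include all steps below the reciprocal of the Lipschitz constant of the scaled mapping.

Put $A_k=\sum_{j<k}\alpha_j$. By induction $0\le x_2^k\le\min\{1,A_k\}$. Also by induction, $x_1^k=0$ and $\lambda^k=2\varepsilon sA_k$ as long as $2\varepsilon s^2A_k\le1$. So $\|x^k-x^*\|\le\varepsilon$ requires both $A_k\ge1/2$ and $2\varepsilon s^2A_k>1$, and hence

$$k\ge sA_k>\frac1{2\sqrt\varepsilon}.$$

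The algorithm of Section 3, started at the origin, has $\varepsilon_0\le3$. It reaches the same accuracy in $O(\log^2\frac1\varepsilon)$ operations.

## Conclusion.

We have given the sharp form of Marcotte's estimate and extended linear convergence to a method that never projects exactly onto $\Phi$. Under the hypotheses of Theorem 3:

1. the bound holds from the first iteration;
2. the right-hand side enters the uniform bound only through the initial error $\varepsilon_0$;
3. the dimensions enter the number of products only through $\Gamma$;
4. the multipliers need not be unique or bounded;
5. only a fixed number of vectors is stored.

The closest earlier result known to us is that of Cole, Hertrich, Tao and Végh [4]. For linear programs they combine gradient steps with proximity arguments and variable fixing. Their bound is polynomial in the dimensions and in a circuit imbalance measure of the matrix, and the right-hand side enters only through logarithms. The aim of making a first-order rate depend on the matrix alone is theirs. Our bounds are linear in $\Gamma$ up to logarithms, have no explicit dimensional factor, and cover nonlinear asymmetric mappings. Hinder's bound [7] for totally unimodular programs grows polynomially with the magnitude of the right-hand side and costs. Passing through a geometric range of scales is a classical device in network flows [6]; here Lemma 2 controls the total error made along the way.

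Our method has limitations that Khobotov's does not. It needs bounds on $l$ and $L$, and it needs (1) on the whole orthant. The analysis assumes exact arithmetic, and the constants have been neither optimized nor tested numerically. We do not know whether the term quadratic in $\log(1/\varepsilon)$ can be removed from the uniform bound.

## APPENDIX

### PROOFS OF THE THREE KNOWN TOOLS

**Lemma 1.** (a) After changing the signs of some columns and deleting others, we may assume $w>0$. The polyhedron $\{p\ge0:\ Bp=Bw\}$ contains $w$ and contains no line. So $w=p+z$, where $p$ is a convex combination of its vertices, $z\ge0$ and $Bz=0$. The support of each vertex indexes independent columns, so each vertex has norm at most $\chi\|Bw\|$. The same bound then holds for $p$.

(b) Let $\lambda'$ be the point nearest to $\lambda$ with $B^\top\lambda'\in C$. Then $\lambda-\lambda'=Bw$ for some $w$ in the normal cone of $C$ at $B^\top\lambda'$. This cone is a product of one-dimensional cones, so it also contains the vector $p$ given by (a). Therefore

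$$\|\lambda-\lambda'\|^2=\langle p,B^\top\lambda-B^\top\lambda'\rangle\le\langle p,B^\top\lambda-\mathrm{Proj}_C(B^\top\lambda)\rangle\le\chi\|\lambda-\lambda'\|\,\mathrm{dist}(B^\top\lambda,C).\qquad□$$

**Inequality (5).** Put $w_0=z_0=w$ and $\theta_i=2/(i+1)$. The accelerated steps are

$$\begin{aligned}
y_i&=(1-\theta_i)w_{i-1}+\theta_iz_{i-1},\\
z_i&=\arg\min_z\Big\{\varphi_2(z)+\langle\nabla\varphi_1(y_i),z\rangle+\frac Si\|z-z_{i-1}\|^2\Big\},\\
w_i&=(1-\theta_i)w_{i-1}+\theta_iz_i,
\end{aligned}$$

and $w^+=w_N$. Let $\ell_i\le\varphi$ be the sum of $\varphi_2$ and the linearization of $\varphi_1$ at $y_i$. We have $w_i-y_i=\theta_i(z_i-z_{i-1})$ and $\theta_i/2\le1/i$. Smoothness, convexity and the definition of $z_i$ give, for $u\in\operatorname{dom}\varphi$,

$$\begin{aligned}
\varphi(w_i)&\le(1-\theta_i)\varphi(w_{i-1})+\theta_i\Big[\ell_i(z_i)+\frac Si\|z_i-z_{i-1}\|^2\Big]\\
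&\le(1-\theta_i)\varphi(w_{i-1})+\theta_i\Big[\varphi(u)+\frac Si\big(\|u-z_{i-1}\|^2-\|u-z_i\|^2\big)\Big].
\end{aligned}$$

Subtract $\varphi(u)$, multiply by $i(i+1)$ and sum over $i$. The result is $N(N+1)(\varphi(w_N)-\varphi(u))\le2S\|u-w\|^2$. □

**Lemma 4.** Translate so that $z_0=0$. Put $a_j=j\alpha v_j$, $V_j=\|a_j\|^2+2\langle a_j,z_j\rangle$ and $d_j=z_{j+1}-z_j$. The vector $s=(j+1)(z_{j+1}-w_j)$ can be written in two ways:

$$s=z_{j+1}+jd_j=z_j+(j+1)d_j.$$

Condition (11) says that $\|a_{j+1}+s\|\le\|a_j+s\|$. Square it, using the first form of $s$ on the left and the second on the right. This gives

$$V_{j+1}-V_j\le-2j(j+1)\alpha\langle v_{j+1}-v_j,d_j\rangle\le0.$$

Thus $V_j\le V_0=0$. By monotonicity $\langle a_j,z_j-\zeta\rangle\ge0$, so $\|a_j\|^2\le-2\langle a_j,\zeta\rangle$. Hence $\|a_j\|\le2\|\zeta\|$. □
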